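\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,amssymb,fullpage}

\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\QQ{\mathbb Q}
\def\HH{\mathcal H}
\def\EE{\mathcal E}
\def\DD{\mathcal D}
\def\OO{\mathcal O}
\def\e{\mathbf e}
\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\set}[1]{\left\lbrace #1\right\rbrace}
\providecommand{\abs}[1]{\left\lvert#1\right\rvert}
\providecommand{\norm}[1]{\left\lVert#1\right\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{TA}{Theorem A}
\newtheorem*{TB}{Theorem B}
\newtheorem*{TC}{Theorem C}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{remarks}[theorem]{Remarks}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

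\begin{document}
\title{Observation of spherical plates and Schr\"odinger waves by moving points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Schr\"odinger and plate equations on the two-dimensional unit sphere. They are observed by finitely many points, which run along arcs of great circles with constant speeds less than one and are switched on and off continuously. If the circles have algebraic normals, we prove that the inverse (observability) inequality holds without loss of derivatives if and only if the arcs, regarded as half-silvered mirrors, produce a dense ray whose reflections are uniformly interior and transversal. For arbitrary normals this condition is necessary, and it is sufficient up to an arbitrarily small loss. As an application, for every $T>2\pi$ a single point on a suitable smooth path, with speed at most one, observes both equations in time $T$. No path of finite kinetic energy does so in a time $T<2\pi$.
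\end{abstract}

\maketitle

\section{Introduction}

Nonharmonic Fourier series in the tradition of Ingham \cite{Ingham} give very precise observability theorems for equations of Schr\"odinger type. For rectangular plates they have led to observations on small open sets \cite{Haraux,Jaffard} and then on segments \cite{KL}. A fixed point is never enough in the presence of a multiple eigenvalue, so it is natural to let the point move; see \cite{Khapalov} for parabolic and hyperbolic equations.

We ask here whether a two-dimensional plate can be observed by points moving with bounded speed, and along which trajectories. The question is suggested by a theorem of Jaming and Komornik \cite{JK}:

\begin{theorem}
Let $a\in\RR$ and $T>0$. The $2\pi$-periodic solutions of $u_t+iu_{xx}=0$ satisfy $\int_0^T|u(t,at)|^2\,dt\asymp\norm{u(0,\cdot)}_{L^2}^2$ if and only if $a\notin\ZZ$.
\end{theorem}

The reason is a Doppler effect: the motion splits the double frequency $k^2$ into $k^2\pm ak$. The same authors treated beams, and they studied two sensors by means of a graph that records which modes each sensor confuses. Their work was extended to other dispersive equations in \cite{WW} and to curved trajectories in \cite{HJWW}. These results on moving points are all one-dimensional. We know of no earlier inequality without loss of derivatives for the Schr\"odinger or plate equation on a compact surface, observed by finitely many points of bounded speed.

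We work on the unit sphere $S\subset\RR^3$, where the multiplicities are unbounded. Our sensors $\gamma_p$ run along great circles with constant speeds in $(0,1)$. Each is active during a bounded open interval, on which a continuous weight $\chi_p$ is positive. For the plate equation $u_{tt}+\Delta^2u=0$ we study the inverse inequality
\begin{equation}\label{11}
\norm{u_0}_{L^2(S)}^2+\norm{u_1}_{H^{-2}(S)}^2\ll\sum_p\int\chi_p(t)\abs{u(t,\gamma_p(t))}^2\,dt ,
\end{equation}
and we study its analogue for the Schr\"odinger equation. We write $A\ll B$ if $A\le CB$ with a constant independent of the functions considered, and $A\asymp B$ if also $B\ll A$.

Think of the arcs covered by the sensors as half-silvered mirrors: a geodesic that meets one of them may go through or be reflected. Our condition is the following.
\begin{itemize}
\item[(D)] \emph{Some ray of this kind is dense in the unit tangent bundle of $S$, and its reflections occur in compact subsets of the open arcs, at angles bounded away from zero.}
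\end{itemize}
The main result, Theorem \ref{t51}, states that \emph{if the normals of the great circles have algebraic coordinates, then \eqref{11} holds if and only if} (D) \emph{holds}. For arbitrary normals (D) is still necessary, and it implies \eqref{11} with an arbitrarily small loss of derivatives. The values of the speeds and the timing of the sensors play no role. Two great circles never suffice, but three may.

We then find the minimal time of observation (Theorem \ref{t61}). For every $T>2\pi$ there is a smooth path $\gamma$ with $|\gamma'|\le1$ such that
\begin{equation*}
\norm{u_0}_{L^2(S)}^2+\norm{u_1}_{H^{-2}(S)}^2\ll\int_0^T\abs{u(t,\gamma(t))}^2\,dt ,
\end{equation*}
and for $T<2\pi$ this fails for every path of class $H^1$. For a hinged hemisphere, with Lipschitz instead of smooth paths, the threshold is $\pi$. In both cases it is half of the area.

On the way we characterize the finite unions of geodesic arcs with algebraic normals on which \emph{all} spherical harmonics satisfy a uniform weighted $L^2$ lower bound (Theorem \ref{t41}). Such lower bounds are due to Bourgain and Rudnick \cite{BR} for curved arcs in the flat torus. On the sphere Magee \cite{Magee} used a lower bound on a full great circle for harmonics that are even with respect to it, and the sharp upper bounds are in \cite{BGT}.

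The mechanism differs from the geometric control of \cite{BLR}, because meeting every geodesic is not enough. A sensor confuses a Gaussian beam with its mirror image, as happens in radar imaging \cite{SU}. The graph of \cite{JK} thus becomes an infinite graph, and observability becomes a spectral gap for finitely many \emph{partially defined} rotations. We obtain this gap by adapting the method of Bourgain and Gamburd \cite{BG}. The local spectral gap theorem of \cite{BIS} is closely related, but it selects its rotations from a dense group, whereas here both the rotations and their domains are prescribed.

Section \ref{s2} collects the results that we borrow. Section \ref{s3} deals with the geometry of (D), Section \ref{s4} with spherical harmonics and Section \ref{s5} with the two evolution equations. A single sensor is considered in Section \ref{s6}, and some remaining questions are listed in Section \ref{s7}.

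\section{A review of rotations and spherical harmonics}\label{s2}

Let $G=SO(3)$, with its Haar probability measure, and let $\e=(0,0,1)$. We denote by $|g|$ the angle of $g\in G$. Then $|g^{-1}h|$ is a bi-invariant distance, and $g$ moves the points of $S$ by at most $|g|$. Open balls of $S$ are denoted by $B(n,r)$.

A \emph{circle group} consists of all rotations about an axis, and a \emph{coset} will always mean a left coset of a circle group. The family of cosets is invariant under inversion and under left and right translations. A proper closed subgroup of $G$ either preserves an axis or is the group of a regular polyhedron. Hence two non-commuting rotations of angles $<1$ generate a dense subgroup. Pairwise commuting rotations lie in a circle group, or in a group formed by the identity and three half-turns.

\begin{TA}[Kesten \cite{Kesten}]
If $a,b\in G$ freely generate a free group, then every finitely supported function $\phi$ on $G$ satisfies
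\begin{equation*}
\sum_x|\phi(x)|^2\le2\sum_x\left(|\phi(ax)-\phi(x)|^2+|\phi(bx)-\phi(x)|^2\right).
\end{equation*}
\end{TA}

The next theorem is a special case of the strong Tits alternative.

\begin{TB}[Breuillard \cite{Breuillard}]
There is an absolute constant $N$ with the following property. If a finite set generates a dense subgroup of $G$, then two words of length at most $N$ in its elements and their inverses freely generate a free group.
\end{TB}

Let $\theta_\delta$ be the uniform probability density on $\set{|g|<\delta}$. We quote the flattening lemma of \cite{BG} in the form given in \cite[Lemma 2.5]{BdS}.

\begin{TC}[Bourgain--Gamburd, Benoist--de Saxc\'e]
Given $\alpha,\kappa>0$, there is $\eps>0$ such that the following holds for all small $\delta>0$. Let $\eta$ be a symmetric probability measure on $G$ with $\norm{\eta*\theta_\delta}_2^2\ge\delta^{-\alpha}$. Assume that, for all $t\ge\delta$, the $t$-neighbourhood of every circle group has $\eta*\eta$-measure at most $\delta^{-\eps}t^\kappa$. Then
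\begin{equation*}
\norm{\eta*\theta_\delta*\eta*\theta_\delta}_2\le\delta^\eps\norm{\eta*\theta_\delta}_2 .
\end{equation*}
\end{TC}

Let $\HH_\ell\subset L^2(S)$ be the space of spherical harmonics of degree $\ell$, on which $-\Delta=\ell(\ell+1)$. The group $G$ acts on it by $\Pi_\ell(g)f=f\circ g^{-1}$, and $\norm{\Pi_\ell(g)-1}\le\ell|g|$. We need two classical formulas for the standard orthonormal basis $Y_\ell^q$, $|q|\le\ell$; see \cite{VMK}.

First, $Y_\ell^q$ is even or odd with respect to the equator according to the parity of $\ell+q$. In the even case its value at the point of the equator with longitude $\varphi$ is
\begin{equation}\label{21}
i^{\ell+q}y_qe^{iq\varphi},\qquad
y_q=\left(\frac{2\ell+1}{4^{\ell+1}\pi}\binom{\ell+q}{(\ell+q)/2}\binom{\ell-q}{(\ell-q)/2}\right)^{1/2}.
\end{equation}

Secondly, $Y_\ell^\ell$ is a multiple of $(y_1+iy_2)^\ell$ in Cartesian coordinates. Hence $\Pi_\ell(x)Y_\ell^\ell$ is a Gaussian beam along the great circle with pole $x\e$. The \emph{transform} of $f=\sum f_qY_\ell^q$ is the function
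\begin{equation*}
F(x)=\sqrt{2\ell+1}\,\langle f,\Pi_\ell(x)Y_\ell^\ell\rangle,\qquad x\in G .
\end{equation*}
We have $\norm{F}_{L^2(G)}=\norm f$, and $F(g\,\cdot)$ is the transform of $f\circ g$. If $x\e$ has height $z$ and longitude $\alpha$, then
\begin{equation}\label{22}
|F(x)|=\Big|\sum_qf_qv_q(z)e^{iq\alpha}\Big|,\qquad
v_q(z)=\left(\frac{2\ell+1}{4^\ell}\binom{2\ell}{\ell+q}(1+z)^{\ell+q}(1-z)^{\ell-q}\right)^{1/2}.
\end{equation}

\section{Reflected rays}\label{s3}

Fix distinct great circles $C_1,\dots,C_m$ with unit normals $\nu_j$, and non-empty relatively open sets $\Gamma_j\subset C_j$. No arithmetic assumption is made in this section. Let $R_j$ be the reflection in the plane of $C_j$, so that $\rho_j=-R_j$ is the half-turn about $\nu_j$.

We identify an oriented great circle with its pole $n\in S$. It crosses $\Gamma_j$ transversally if and only if $n$ belongs to the open $\rho_j$-invariant set
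\begin{equation*}
D_j=\set{n\ne\pm\nu_j\ :\ n^\perp\cap\Gamma_j\ne\varnothing},
\end{equation*}
and the reflected circle has the pole $\rho_jn$.

A \emph{system} $K$ is a family of compact $\rho_j$-invariant sets $K_j\subset D_j$. A word $g=\rho_{j_k}\cdots\rho_{j_1}$ is \emph{$K$-admissible at $n$} if $\rho_{j_{l-1}}\cdots\rho_{j_1}n\in K_{j_l}$ for $l=1,\dots,k$. The reversed word is then admissible at $gn$. We denote by $A_K(n)$ the set of rotations given by such words, and we call $A_K(n)n$ the \emph{$K$-class} of $n$.

A ray can undo any reflection after one full turn, so a single ray can run around all circles of a class. Therefore
\begin{center}
(D) holds if and only if some class of some system is dense in $S$.
\end{center}

For small $r>0$ the closed $r$-neighbourhoods of the sets $K_j$ form a system $K^r$. Since rotations are isometries, \emph{a word that is $K$-admissible at $n$ is $K^r$-admissible on $B(n,r)$}. We use this remark constantly.

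For a finitely supported function $\phi$ on $G$ and for $U\subset S$ we set
\begin{equation*}
\norm\phi_U^2=\sum_{x\e\in U}|\phi(x)|^2,\qquad\norm\phi=\norm\phi_S,\qquad
\EE_K(\phi)=\sum_j\sum_{x\e\in K_j}|\phi(\rho_jx)-\phi(x)|^2 .
\end{equation*}
If a word $g$ of length $k$ is $K$-admissible on $U$, then the triangle inequality gives
\begin{equation}\label{31}
\big|\norm\phi_{gU}-\norm\phi_U\big|\le\norm{\phi(g\,\cdot)-\phi}_U\le k\,\EE_K(\phi)^{1/2}.
\end{equation}

We call a subset of $G$ \emph{thin} if it is contained in finitely many cosets.

\begin{lemma}\label{l31}
Consider a connected graph whose vertices form a thin subset of $G$ and whose edges have the form $\set{x,\rho_jx}$. Then the estimate
\begin{equation*}
\sum_x|\phi(x)|^2\ll\sum_{\text{edges }\set{x,x'}}|\phi(x)-\phi(x')|^2
\end{equation*}
cannot hold for all finitely supported functions on this graph.
\end{lemma}

\begin{proof}
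Applied to the indicator functions of balls, the estimate would imply that the balls grow exponentially. We show that they grow polynomially.

Assign each vertex to one of finitely many cosets $g_lH_l$ containing it, and write it as $g_lh$ with $h\in H_l$. Consider an edge of type $j$ from $g_lH_l$ to $g_{l'}H_{l'}$. If $H_l\ne H_{l'}$, then $\rho_jg_lH_l\cap g_{l'}H_{l'}$ has at most one point, so there are only finitely many such exceptional edges. Any other edge multiplies $h$ by $g_{l'}^{-1}\rho_jg_l\in H_l$. After its last exceptional edge, a path of length $k$ therefore multiplies $h$ by at most $k$ elements of a fixed finite subset of an abelian group. This leaves polynomially many endpoints.
\end{proof}

\begin{lemma}\label{l32}
Assume that $A_K(n)$ is not thin, and fix a small $r>0$.
\begin{enumerate}[\upshape (i)]
\item For every $\eps>0$ there are non-commuting rotations $a,b$ of angles at most $\eps$, given by words that are $K^r$-admissible on $B(n,r/2)$.
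\item $A_{K^r}(n)$ is dense in a neighbourhood of the identity.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\eps<r/2$, and split $A_K(n)$ into finitely many sets of diameter at most $\eps$. One of them is not contained in a coset. Fix $g$ in this set and let $h$ run over it. The rotations $g^{-1}h$ have angles at most $\eps$, and they do not all commute. They are $K^r$-admissible on $B(n,r/2)$ because $hB(n,r/2)\subset B(gn,r)$.

\medskip
(ii) Let $a$ have angle $2\vartheta$ and unit axis $w$, and set $w'=bw\ne w$. The commutator $[a,b]=a(ba^{-1}b^{-1})$ is represented by the quaternion $(\cos\vartheta+w\sin\vartheta)(\cos\vartheta-w'\sin\vartheta)$. Its axis is therefore spanned by
\begin{equation*}
(w-w')\cos\vartheta-(w\times w')\sin\vartheta .
\end{equation*}
The cosine of the angle between this vector and $w$ is at most $|w-w'|/2\le\eps$ in absolute value. By symmetry the same holds for the axis of $b$.

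It follows that $a$, $c=[a,b]$ and $c'=[a,c]$ are non-trivial rotations of angles $O(\eps)$ whose axes are orthogonal up to $O(\eps)$. Consider the products $a^{k_1}c^{k_2}c'^{k_3}$ in which each power turns by at most $r/10$. For small $\eps$ they are $K^r$-admissible at $n$, because all intermediate images of $n$ under the letters $a^{\pm1},b^{\pm1}$ lie within $3r/10+O(\eps)$ of $n$. By the inverse function theorem they are $O(\eps)$-dense in a neighbourhood of the identity that depends only on $r$. Now let $\eps\to0$.
\end{proof}

\begin{lemma}\label{l33}
If every $n\in S$ has a somewhere dense class for some system, then {\upshape(D)} holds.
\end{lemma}

\begin{proof}
If the $K$-class of $n$ is dense near one of its points $gn$, then applying the reversed word we see that the $K^r$-class of $n$ is dense near $n$. By compactness there are thus one system $K$ and finitely many $K$-classes $O_l$ whose closures cover $S$.

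Let $X$ be the closure of a $K^r$-class. If $X$ meets $\overline{O_l}$, then this class has points arbitrarily close to points of $O_l$. Applying the same words to two such points we get $\overline{O_l}\subset X$. Hence $S\setminus X$ is a union of sets $\overline{O_l}$. It is closed, and therefore $X=S$.
\end{proof}

We can now turn (D) into an inequality. The use of free subgroups near the identity for such a purpose goes back to Carri\`ere and Ghys \cite{CG}.

\begin{theorem}\label{t34}
Condition {\upshape(D)} holds if and only if there is a system $K$ such that
\begin{equation}\label{32}
\norm\phi^2\ll\EE_K(\phi)
\end{equation}
for all finitely supported functions $\phi$ on $G$.
\end{theorem}

\begin{proof}
Assume \eqref{32}, and join $x$ to $\rho_jx$ whenever $x\e\in K_j$. The component of $x$ is $A_K(x\e)x$. By Lemma \ref{l31} no set $A_K(n)$ is thin, so (D) follows from Lemmas \ref{l32} (ii) and \ref{l33}.

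Conversely, let the $K$-class of $n$ be dense. It is not contained in finitely many circles, so $A_K(n)$ is not thin. Fix a small $r$ and a Lipschitz function $\psi:S\to[0,1]$ equal to $1$ on $B(n,r/8)$ and to $0$ outside $B(n,r/4)$. Set $\Phi(x)=\psi(x\e)\phi(x)$. Finitely many balls $B(gn,r/8)$ with $g\in A_K(n)$ cover $S$, so by \eqref{31}
\begin{equation}\label{33}
\norm\phi^2\ll\norm\Phi^2+\EE_{K^r}(\phi).
\end{equation}

For small $\eps$, Lemma \ref{l32} (i) and Theorem B provide two free generators of angles at most $N\eps$ that are $K^r$-admissible on $B(n,r/4)$. If $g$ is one of them, we write
\begin{equation*}
\Phi(gx)-\Phi(x)=\psi(x\e)\big(\phi(gx)-\phi(x)\big)+\big(\psi(gx\e)-\psi(x\e)\big)\phi(gx).
\end{equation*}
Theorem A and \eqref{31} now give $\norm\Phi^2\le C_\eps\EE_{K^r}(\phi)+C\eps^2\norm\phi^2$. Neither $C$ nor the constant in \eqref{33} depends on $\eps$. For $\eps$ small enough we obtain \eqref{32} for the system $K^r$.
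\end{proof}

Gaussian beams will lead to weights that are unbounded near the set $Z=\set{\pm\nu_1,\dots,\pm\nu_m}$ of glancing circles. The next lemma removes these singularities.

\begin{lemma}\label{l35}
Let $w_j\ge0$ be continuous $\rho_j$-invariant functions on $S\setminus\set{\pm\nu_j}$ that vanish outside $D_j$. Assume that
\begin{equation}\label{34}
\norm\phi^2\ll\sum_j\sum_{x\e\in D_j}w_j(x\e)|\phi(\rho_jx)-\phi(x)|^2
\end{equation}
for all finitely supported $\phi$ with $\norm\phi_Z=0$. Then {\upshape(D)} holds.
\end{lemma}

\begin{proof}
For a small fixed $\eps>0$ the terms with $w_j<\eps$ are absorbed by the left side. We thus keep only the edges $\set{x,\rho_jx}$ with $x\e\in V_j:=\set{w_j\ge\eps}$. Note that $\overline{V_j}\subset D_j\cup\set{\pm\nu_j}$.

Let $z\in Z$, and let $O$ be the union of its classes for all systems. We claim that $O$ is infinite. Otherwise fix a small $d>0$. If a point of $V_j$ is at distance $d$ from $o\in O$, then $o\in\overline{V_j}$, and hence $\rho_jo\in O$. Choose $x$ with $\dist(x\e,z)=d$. By induction its component consists of points $gx$ with $gz\in O$, so it is thin. The points $gx\e$ stay at distance at least $d$ from $Z$, so the weights are bounded on this component. Then \eqref{34} contradicts Lemma \ref{l31}.

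Given $M$, we can therefore find a small $d>0$ and a system $K$ such that each ball $B(z,d)$, $z\in Z$, is mapped onto $M$ disjoint balls by $K$-admissible words. If $U$ denotes the union of the balls $B(z,d)$, then \eqref{31} yields
\begin{equation}\label{35}
\norm\phi_U^2\le\frac{4m}{M}\norm\phi^2+C_M\EE_K(\phi)
\end{equation}
for every finitely supported $\phi$. Enlarge $K_j$ so that it contains $V_j\setminus(B(\nu_j,d)\cup B(-\nu_j,d))$, and apply \eqref{34} to the function equal to $\phi(x)$ if $x\e\notin U$ and to zero otherwise.

Edges with both ends over $U$ contribute nothing. Those with no end over $U$ contribute at most $C_M\EE_K(\phi)$. If an edge of type $j$ has exactly one end $x$ over $U$, then $x\e$ is close to a point of $Z\setminus\set{\pm\nu_j}$. Its weight is then bounded independently of $d$, and it contributes at most $C|\phi(\rho_jx)-\phi(x)|^2+C|\phi(x)|^2$. Hence
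\begin{equation*}
\norm\phi^2\le C\norm\phi_U^2+C_M\EE_K(\phi)
\end{equation*}
with $C$ independent of $M$. For large $M$ this and \eqref{35} give \eqref{32}.
\end{proof}

\begin{proposition}\label{p36}\mbox{}
\begin{enumerate}[\upshape (i)]
\item If {\upshape(D)} holds, then the $\rho_j$ generate a dense subgroup of $G$. In particular, $m\ge3$.
\item The converse is true if every $\Gamma_j$ contains a closed half circle.
\item Let $\nu_1,\nu_2$ be orthogonal to $\e$, at an angle not in $\pi\QQ$, and let $\Gamma_1,\Gamma_2$ contain closed half circles. Let $\nu_3$ be neither parallel nor orthogonal to $\e$, and let $\Gamma_3$ contain a point $y$ of the equator. Then {\upshape(D)} holds, however short $\Gamma_3$ is.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A proper closed subgroup has no dense orbit in $S$, and two half-turns preserve a common axis.

\medskip
(ii) Here $D_j=S\setminus\set{\pm\nu_j}$, and Theorems A and B give \eqref{34} with $w_j=1$.

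\medskip
(iii) We verify the assumption of Lemma \ref{l33}. The rotation $\rho_2\rho_1$ has axis $\e$ and infinite order. For each $\delta>0$ all its powers are admissible on $\set{|n\cdot\e|\ge\delta}$ for a single system. The open set $D_3$ contains the meridian circle $y^\perp$ except for $\pm\nu_3$, so it meets every parallel and contains $\pm\e$. Since $\rho_3\e\ne\pm\e$, no arc of a parallel is mapped into a parallel by $\rho_3$.

If $0<|n\cdot\e|<1$, then a suitable class of $n$ is dense in the parallel of $n$. Using $\rho_3$, a larger class is dense in an arc on which the height is non-constant and bounded away from zero. Using $\rho_2\rho_1$ again, a still larger class is dense in a zone.

If $n\cdot\e=0$, then a dense subset of the equator can be reached from $n$, because $\rho_1$ and $\rho_2$ are admissible at all points that they do not fix. One application of $\rho_3$ then leads to the first case. Finally, $\rho_3$ takes $\pm\e$ to one of the preceding cases.
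\end{proof}

\begin{example}\label{e37}
In (iii) we may take
\begin{equation*}
\nu_1=(1,0,0),\quad\nu_2=\tfrac15(3,4,0),\quad\nu_3=\tfrac15(3,0,4),\quad y=(0,1,0).
\end{equation*}
Indeed, $2\nu_1\cdot\nu_2=6/5$ is not an algebraic integer, so the angle of $\nu_1$ and $\nu_2$ is not in $\pi\QQ$.
\end{example}

\section{Spherical harmonics}\label{s4}

We keep the notation of Section \ref{s3}. The constants below are independent of $\ell\ge0$ and of $f\in\HH_\ell$.

\begin{theorem}\label{t41}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Let $\omega_j\ge0$ be continuous functions on $C_j$ that vanish outside $\Gamma_j$. If
\begin{equation*}
\norm f^2\ll\sum_j\int_{C_j}\omega_j|f|^2\,ds ,
\end{equation*}
then {\upshape(D)} holds.
\item If {\upshape(D)} holds and the $\nu_j$ have algebraic coordinates, then there are compact sets $\Gamma_j'\subset\Gamma_j$ such that
\begin{equation}\label{41}
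\norm f^2\ll\sum_j\int_{\Gamma_j'}|f|^2\,ds .
\end{equation}
\item If {\upshape(D)} holds and the $\nu_j$ are arbitrary, then \eqref{41} holds with an additional factor $\log^8(2+\ell)$ on the right side.
\end{enumerate}
\end{theorem}

We need four lemmas. For $f\in\HH_\ell$ with transform $F$ we set
\begin{equation*}
\sigma=(-1)^{\ell+1},\qquad\DD_K(f)=\sum_j\int_{x\e\in K_j}|F(x)-\sigma F(\rho_jx)|^2\,dx .
\end{equation*}
The first lemma shows that this quantity is seen on the arcs.

\begin{lemma}\label{l42}
For every system $K$ there are compact sets $\Gamma_j'\subset\Gamma_j$ such that, for $\ell\ge1$,
\begin{equation*}
\DD_K(f)\ll\sum_j\int_{\Gamma_j'}|f|^2\,ds+\ell^{-1/2}\norm f^2 .
\end{equation*}
\end{lemma}

\begin{proof}
Fix $j$. After a rotation we may assume that $\nu_j=\e$, and we view $\Gamma_j$ as a set of longitudes. Set $\widetilde\Gamma=\Gamma_j\cup(\Gamma_j+\pi)$. In the coordinates of \eqref{22} the set $D_j$ is given by $|z|<1$ and $\alpha+\pi/2\in\widetilde\Gamma$. Choose non-negative functions $\psi\in C_c^\infty(-1,1)$ and $\chi\in C_c^\infty(\widetilde\Gamma)$ such that $\psi(z)^2\chi(\alpha+\pi/2)\ge1$ on $K_j$.

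The function $F-\sigma F(\rho_j\,\cdot)$ is the transform of $h=f+f\circ R_j=\sum h_qY_\ell^q$, where only even values of $\ell+q$ occur. By \eqref{22} the $j$th term of $\DD_K(f)$ is at most
\begin{equation}\label{42}
\sum_{q,q'}h_q\overline{h_{q'}}\,\langle\psi v_q,\psi v_{q'}\rangle\int_0^{2\pi}\chi(\alpha+\pi/2)e^{i(q-q')\alpha}\,\frac{d\alpha}{2\pi},
\end{equation}
with the scalar product of $L^2((-1,1),dz/2)$.

The measure $v_q^2\,dz/2$ is a beta distribution with mean $q/(\ell+1)$ and variance $O(1/\ell)$. Hence $\norm{(\psi-\psi(q/\ell))v_q}\ll\ell^{-1/2}$. Euler's beta integral also gives
\begin{equation*}
\langle v_q,v_{q+1}\rangle=\beta(\ell+q+1)\,\beta(\ell-q),\qquad\beta(t):=\frac{\Gamma(t+1/2)}{\sqrt t\,\Gamma(t)}=1+O(1/t).
\end{equation*}
Thus $\norm{v_{q+1}-v_q}\ll\ell^{-1/2}$ as long as $q/\ell$ stays in a compact subinterval of $(-1,1)$. Consequently
\begin{equation*}
\langle\psi v_q,\psi v_{q'}\rangle=\psi(q/\ell)\psi(q'/\ell)+O\big((1+|q-q'|)\ell^{-1/2}\big).
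\end{equation*}
The Fourier coefficients of $\chi$ decay rapidly, so up to $O(\ell^{-1/2}\norm f^2)$ the sum \eqref{42} equals
\begin{equation}\label{43}
\int_0^{2\pi}\chi(\alpha+\pi/2)\Big|\sum_q\psi(q/\ell)h_qe^{iq\alpha}\Big|^2\,\frac{d\alpha}{2\pi}.
\end{equation}

Let $\tau$ be the restriction of $h$ to the equator, where $h=2f$. By \eqref{21} we have $\tau(\alpha+\pi/2)=(-i)^\ell\sum y_qh_qe^{iq\alpha}$. By Stirling's formula,
\begin{equation*}
\psi(q/\ell)=b(q/\ell)y_q+O(1/\ell)\quad\text{with}\quad b(z)=\pi(1-z^2)^{1/4}\psi(z).
\end{equation*}
Up to $O(\ell^{-1}\norm f^2)$, the integral \eqref{43} is therefore $\frac1{2\pi}\int\chi|\mathcal B\tau|^2$, where $\mathcal B$ is the Fourier multiplier with symbol $b(q/\ell)$. This operator is uniformly bounded in $L^2$. By Poisson summation its kernel is $O(\ell^{-2})$ outside any fixed neighbourhood of the origin. Since $\norm\tau_{L^2}\ll\ell^{1/2}\norm f$, we conclude that
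\begin{equation*}
\int\chi|\mathcal B\tau|^2\ll\int_X|\tau|^2+\ell^{-1}\norm f^2
\end{equation*}
for a compact neighbourhood $X\subset\widetilde\Gamma$ of the support of $\chi$. Finally, $|\tau|$ is $\pi$-periodic, and $X\subset\Gamma_j'\cup(\Gamma_j'+\pi)$ for some compact set $\Gamma_j'\subset\Gamma_j$.
\end{proof}

The arithmetic assumption is used only through the next lemma. Let $W_k$ be the set of all products of at most $k$ of the rotations $\rho_j$.

\begin{lemma}\label{l43}
If the $\nu_j$ have algebraic coordinates, then there are $A,C>0$ such that, for all $k\ge1$, the $e^{-Ak}$-neighbourhood of any coset contains at most $Ck^C$ points of $W_k$.
\end{lemma}

\begin{proof}
The entries of the $\rho_j$ lie in a number field $\mathbb F$. They are integral outside a finite set $\mathcal V$ of places, in which we include the archimedean ones. The entries of $g\in W_k$ are at most $e^{Ck}$ at each place of $\mathcal V$. Applying the product formula to a non-zero entry of $g-1$, we get $|g|\ge e^{-C'k}$ for all $g\in W_k\setminus\set1$.

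Let $E$ be the set to be counted, and fix $g_0\in E$. The set $g_0^{-1}E\subset W_{2k}$ lies within $2e^{-Ak}$ of a circle group. The commutator of two of its elements belongs to $W_{8k}$ and has angle at most $8e^{-Ak}$, so it is trivial if $A$ is large. Hence either $E$ has at most four points, or $g_0^{-1}E$ lies in a circle group $H$.

In the second case let $\xi(g)$ be the eigenvalue of $g\in H$ on a fixed common eigenvector orthogonal to the axis. Then $\xi$ is an injective homomorphism, and $\tr g=1+\xi(g)+\xi(g)^{-1}$. Extend each place of $\mathcal V$ to $\overline\QQ$. For $g\in g_0^{-1}E$ the vector $(\log|\xi(g)|_v)_{v\in\mathcal V}$ has size $O(k)$.

If the vectors of $g$ and $g'$ lie in the same unit cube, then $\tr(g^{-1}g')\in\mathbb F$ is integral outside $\mathcal V$ and uniformly bounded at the places of $\mathcal V$. It thus belongs to a fixed finite set. Each trace is taken at most twice on $H$, so each unit cube accounts for $O(1)$ points of $E$.
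\end{proof}

The following spectral gap is the central step.

\begin{lemma}\label{l44}
If {\upshape(D)} holds and the $\nu_j$ have algebraic coordinates, then there is a system $K'$ such that $\norm f^2\ll\DD_{K'}(f)$ for all large $\ell$.
\end{lemma}

\begin{proof}
Take $K$ from Theorem \ref{t34} and let $K'=K^r$. Choose $\rho_j$-invariant Lipschitz functions $p_j:S\to[0,\frac1{2m}]$, equal to $\frac1{2m}$ on $K_j$ and supported in $K_j'$. Set $p_0=1-\sum_{j\ge1}p_j$ and $\rho_0=1$, and define
\begin{equation*}
P_\pm\Phi(x)=p_0(x\e)\Phi(x)\pm\sum_{j=1}^mp_j(x\e)\Phi(\rho_jx).
\end{equation*}
For the Haar measure, as well as for the counting measure on $G$, these operators are self-adjoint and
\begin{equation}\label{44}
\langle(1-P_\pm)\Phi,\Phi\rangle=\frac12\sum_{j=1}^m\int p_j(x\e)|\Phi(x)\mp\Phi(\rho_jx)|^2 .
\end{equation}
In particular $0\le P_\pm\le1$. We may write
\begin{equation*}
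P_\pm^k\Phi(x)=\sum_{g\in W_k}\mu^\pm_{k,x}(g)\Phi(gx),
\end{equation*}
where $\mu^+_{k,x}$ is a probability measure and $|\mu^-_{k,x}|\le\mu^+_{k,x}$.

\medskip
\emph{Step 1: non-concentration.} By \eqref{32} and \eqref{44}, the norm of $P_+$ for the counting measure is at most $e^{-c}$ for some $c>0$. Hence $\mu^+_{k,x}(g)\le e^{-ck}$ for all $k,x,g$.

Let $e^{-Ak}\le t\le1$ and $k'=\lfloor A^{-1}\log(1/t)\rfloor$. Conditioning on the first $k-k'$ steps, we see that $\mu^+_{k,x}$ is an average of right translates of measures $\mu^+_{k',x'}$. By Lemma \ref{l43}, the $t$-neighbourhood $X$ of any coset satisfies
\begin{equation}\label{45}
\mu^+_{k,x}(X)\ll(1+k')^Ce^{-ck'}\ll t^\kappa,\qquad\kappa=\frac c{2A}.
\end{equation}

\medskip
\emph{Step 2: a fixed starting point.} Given a large $\ell$, let $k=\lceil A^{-1}\log(2\ell)\rceil$ and $\delta=e^{-Ak}$. Then $\delta\asymp1/\ell$ and $\norm{\Pi_\ell(\theta_\delta)-1}\le1/2$. Fix $x$ and set $\eta=\check\mu^+_{k,x}*\mu^+_{k,x}$, where $\check\mu(g)=\mu(g^{-1})$. All convolution powers of $\eta$ are symmetric and satisfy \eqref{45} with the same constant.

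We apply Theorem C with $\alpha=1/2$ successively to $\eta,\eta^{*2},\eta^{*4},\dots$. The function $\theta_\delta$ is central, and we have $\theta_\delta\ll\theta_\delta*\theta_\delta$ and $\norm{\theta_\delta}_2\ll\delta^{-3/2}$. After a bounded number of steps we therefore reach an integer $J$, which we may take independent of $\ell$ and $x$, such that
\begin{equation*}
\norm{\eta^{*J}*\theta_\delta}_2^2\le\delta^{-1/2}.
\end{equation*}
By domination the same bound holds with $\mu^-$ in place of $\mu^+$. We now use the multiplicity of $\Pi_\ell$ in $L^2(G)$, as in \cite{SX,BG}. Plancherel's formula gives
\begin{equation*}
(2\ell+1)\big\|\Pi_\ell(\mu^\pm_{k,x})\big\|^{4J}\le4\delta^{-1/2}.
\end{equation*}
Hence there is $c_1>0$ such that, uniformly in $x$,
\begin{equation}\label{46}
\Big\|\sum_g\mu^\sigma_{k,x}(g)F(g\,\cdot)\Big\|_{L^2(G)}\ll e^{-c_1k}\norm f .
\end{equation}

\medskip
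\emph{Step 3: freezing the starting point.} Let $t=e^{-c_1k/3}$. Split $G$ into $O(t^{-3})$ measurable cells $Q$ of diameter at most $t$, choose $x_Q\in Q$, and set
\begin{equation*}
F_1(x)=\sum_g\mu^\sigma_{k,x_Q}(g)F(gx)\quad\text{for }x\in Q .
\end{equation*}
By \eqref{46} we have $\norm{F_1}\ll t^{-3/2}e^{-c_1k}\norm f=e^{-c_1k/2}\norm f$.

Each word of length $k$ in $\rho_0,\dots,\rho_m$ enters $\mu^\sigma_{k,x}$ with a weight $\pm a_1\cdots a_k$, where the $a_l$ are values of the functions $p_j$ along the path issued from $x$. It enters $\mu^\sigma_{k,x_Q}$ with the same sign and with factors $a_l'$. The two paths stay at distance at most $t$, so $|a_l-a_l'|\le Ct$. Therefore
\begin{equation*}
\Big|\prod a_l'-\prod a_l\Big|\le\prod(a_l+Ct)-\prod a_l .
\end{equation*}
Writing $\Sigma\Phi=\sum_{j=0}^m\Phi(\rho_j\,\cdot)$, we obtain the pointwise bound
\begin{equation*}
|P_\sigma^kF-F_1|\le\big((P_++Ct\Sigma)^k-P_+^k\big)|F| .
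\end{equation*}
The last operator has norm at most $(1+C(m+1)t)^k-1\ll kt$ in $L^2(G)$.

Let $\norm f=1$. Since $P_\sigma\ge0$, Jensen's inequality for the spectral measure gives
\begin{equation*}
\langle P_\sigma F,F\rangle^k\le\langle P_\sigma^kF,F\rangle\ll ke^{-c_1k/3}.
\end{equation*}
Thus $\langle P_\sigma F,F\rangle\le e^{-c_1/4}$ for large $\ell$, and we conclude by \eqref{44}.
\end{proof}

Without arithmetic we use a localized form of the Solovay--Kitaev construction.

\begin{lemma}\label{l45}
If {\upshape(D)} holds, then there is a system $K$ such that $\norm f^2\ll(\log\ell)^8\,\DD_K(f)$ for all large $\ell$.
\end{lemma}

\begin{proof}
Take a point $n$ with a dense class. By Lemma \ref{l32} (ii) we may choose $K$ and $r$ so that the words admissible on $B(n,r)$ are dense in $\set{|g|\le r}$, and so that finitely many images of $U=B(n,r/8)$ under words admissible on $U$ cover $S$.

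Recall from \cite{DN} that a rotation of small angle at most $\eps$ is a commutator $[a,b]$ with $|a|,|b|\le C\sqrt\eps$. Moving $a$ and $b$ by at most $\eps$ moves $[a,b]$ by at most $C\eps^{3/2}$. Set
\begin{equation*}
\eps_{l+1}=C\eps_l^{3/2},\qquad r_0=r,\qquad r_{l+1}=r_l-C'\sqrt{\eps_l},
\end{equation*}
where $C'$ is large and $\eps_0$ is so small that $\eps_l\to0$ and all $r_l\ge r/2$. We claim that each $g$ with $|g|\le r/8$ is within $\eps_l$ of a word of length at most $5^lk_0$ that is admissible on $B(n,r_l-|g|)$.

For $l=0$ this holds with some $k_0$ by compactness. If $w$ is such a word at level $l$, write $gw^{-1}=[a,b]$, and let $w_a,w_b$ be the words of level $l$ for $a,b$. Then $[w_a,w_b]w$ is within $\eps_{l+1}$ of $g$. The word $w$ maps $B(n,r_{l+1}-|g|)$ into $B(n,r_{l+1}+\eps_l)$. Each of the four remaining factors moves points by $O(\sqrt{\eps_l})$ and is admissible on $B(n,r_l-O(\sqrt{\eps_l}))$. This proves the claim if $C'$ is large enough.

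Since $5<(3/2)^4$, the precision $\ell^{-2}$ is reached by words $w$ of length $O(\log^4\ell)$. Their squares have even length and are admissible on $U$, and they approximate every $g$ with $|g|\le r/4$ within $2\ell^{-2}$. Denoting by $\norm F_U$ the $L^2$ norm over $\set{x\e\in U}$, we get as in \eqref{31}
\begin{equation*}
\norm{F(g\,\cdot)-F}_U\ll(\log\ell)^4\,\DD_K(f)^{1/2}+\ell^{-1}\norm f\quad\text{for }|g|\le r/4 .
\end{equation*}
By Plancherel's formula, the average of $F(g\,\cdot)$ over these $g$ has norm $O(\ell^{-1/2}\norm f)$. Hence
\begin{equation*}
\norm F_U\ll(\log\ell)^4\,\DD_K(f)^{1/2}+\ell^{-1/2}\norm f .
\end{equation*}
The covering of $S$ gives $\norm f\ll\norm F_U+\DD_K(f)^{1/2}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t41}]
(i) Let $\phi$ be finitely supported with $\norm\phi_Z=0$. Let $X$ be the union of its support and of the images of the support under the $\rho_j$. Assume first that the points $x\e$, $x\in X$, are distinct, lie outside $Z$, and satisfy
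\begin{equation}\label{47}
\det(\nu_j,x\e,x'\e)\ne0\quad\text{whenever }x'\notin\set{x,\rho_jx}.
\end{equation}
This means that the corresponding circles cross $C_j$ at different points.

Let $\ell\to\infty$ through odd values, and set $f=\sum\phi(x)\Pi_\ell(x)Y_\ell^\ell$. By \eqref{22} the scalar product of two of the beams has modulus $\big(\frac{1+x\e\cdot x'\e}2\big)^\ell$, so $\norm f\to\norm\phi$. On $C_j$ the half-turn $\rho_j$ is the antipodal map. Hence
\begin{equation*}
f=\sum_{\text{pairs }\set{x,\rho_jx}}\big(\phi(x)-\phi(\rho_jx)\big)\Pi_\ell(x)Y_\ell^\ell\quad\text{on }C_j .
\end{equation*}
The beam with pole $n$ has squared modulus $\kappa_\ell(1-(y\cdot n)^2)^\ell$ at $y\in S$, where $\kappa_\ell\sim\frac1{2\pi}\sqrt{\ell/\pi}$. On $C_j$ it concentrates at the two points $\pm y$ orthogonal to $n$, and its integral against $\omega_j$ tends to
\begin{equation*}
w_j(n)=\frac{\omega_j(y)+\omega_j(-y)}{2\pi|n\times\nu_j|}.
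\end{equation*}
By \eqref{47} the cross terms tend to zero. In the limit we obtain \eqref{34}.

Our temporary assumptions hold for $\phi(\cdot\,h^{-1})$ for almost every $h\in G$. Only \eqref{47} needs a comment. It is a polynomial condition on $h\e$. If it failed identically, then $g=x'x^{-1}$ would satisfy $Qn\wedge Qgn=0$ for all $n\in\RR^3$, where $Q$ is the projection onto $\nu_j^\perp$. Then $Qg$ would be a multiple of $Q$, forcing $g\in\set{1,\rho_j}$.

Letting $h\to1$ we get \eqref{34} for $\phi$ itself, by the continuity of the $w_j$. Now Lemma \ref{l35} yields (D).

\medskip
(ii) and (iii) For large $\ell$ we combine Lemma \ref{l42} with Lemma \ref{l44} or \ref{l45}. For the finitely many remaining degrees, enlarge each $\Gamma_j'$ so that it contains an arc. It suffices to show that $f=0$ if $f$ vanishes on these arcs. In that case $f$ vanishes on each $C_j$ by analyticity. As the numbers $y_q$ in \eqref{21} are non-zero, we get $f+f\circ R_j=0$. Thus $|f|$ is invariant under all $\rho_j$. By Proposition \ref{p36} (i) it is constant, and hence zero.
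\end{proof}

\section{Schr\"odinger and plate equations}\label{s5}

We consider on $\RR\times S$ the two problems
\begin{align}
&u_t+i\Delta u=0,&&u(0)=u_0,\label{51}\\
&u_{tt}+\Delta^2u=0,&&u(0)=u_0,\quad u_t(0)=u_1,\label{52}
\end{align}
with smooth initial data. We denote by $\norm\cdot_s$ the norm of $H^s(S)$.

Let $\gamma_p:\RR\to S$ be finitely many uniform motions along great circles, with speeds $0<a_p<1$. Let $\chi_p\ge0$ be continuous functions on $\RR$ such that $I_p=\set{\chi_p>0}$ are non-empty bounded intervals, and set
\begin{equation*}
\OO(u)=\sum_p\int\chi_p(t)\abs{u(t,\gamma_p(t))}^2\,dt .
\end{equation*}
Several sensors may share a circle. We denote by $C_j$ the distinct circles, and by $\Gamma_j$ the union of the arcs $\gamma_p(I_p)$ of the sensors that move on $C_j$. We study the inverse inequalities
\begin{align}
\norm{u_0}_{-s}^2&\ll\OO(u)\quad\text{for the solutions of \eqref{51}},\label{53}\\
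\norm{u_0}_{-s}^2+\norm{u_1}_{-2-s}^2&\ll\OO(u)\quad\text{for the solutions of \eqref{52}}.\label{54}
\end{align}

\begin{theorem}\label{t51}\mbox{}
\begin{enumerate}[\upshape (i)]
\item If \eqref{53} or \eqref{54} holds with $s=0$, then {\upshape(D)} holds.
\item If {\upshape(D)} holds and the normals $\nu_j$ have algebraic coordinates, then \eqref{53} and \eqref{54} hold with $s=0$.
\item If {\upshape(D)} holds and the normals are arbitrary, then \eqref{53} and \eqref{54} hold for every $s>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $f\in\HH_\ell$, then $u=e^{i\ell(\ell+1)t}f$ solves both equations. We have $\OO(u)=\sum\int_{C_j}\omega_j|f|^2\,ds$ with continuous functions $\omega_j$ vanishing outside $\Gamma_j$, so Theorem \ref{t41} (i) applies.

\medskip
(ii) and (iii) The solutions of \eqref{51} also solve the plate equation, so it suffices to prove \eqref{54}. We take $s=0$ in case (ii), and we may assume $0<s\le1/2$ in case (iii). Write
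\begin{equation}\label{55}
u=c_0+c_1t+\sum_{\ell\in\ZZ^*}e^{i\lambda_\ell t}f_\ell,\qquad f_\ell\in\HH_{|\ell|},\quad\lambda_\ell=\ell(|\ell|+1).
\end{equation}
Set $b_0=|c_0|+|c_1|$ and $b_\ell=|\ell|^{-s}\norm{f_\ell}$. The left side of \eqref{54} is $\asymp\sum b_\ell^2$.

The signal of the $p$th sensor is $h^p=\sum h_\ell^p$, where $h_0^p=c_0+c_1t$ and $h_\ell^p(t)=e^{i\lambda_\ell t}f_\ell(\gamma_p(t))$. For $\ell\ne0$ this block is an exponential sum. By the Cauchy--Schwarz inequality and the identity $\sum_q|Y_{|\ell|}^q|^2=(2|\ell|+1)/4\pi$, the moduli of its coefficients add up to $O(|\ell|b_\ell)$. With $a=\max a_p<1$, the frequencies of $h_{\pm\ell}^p$, $\ell\ge1$, lie in
\begin{equation}\label{56}
\pm\big[\ell^2+(1-a)\ell,\ \ell^2+(1+a)\ell\big].
\end{equation}
By Theorem \ref{t41} there are compact intervals $J_p\subset I_p$ such that
\begin{equation}\label{57}
b_\ell^2\ll\sum_p\int_{J_p}|h_\ell^p|^2\,dt,\qquad\ell\in\ZZ .
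\end{equation}

\medskip
\emph{Step 1: reduction to uniqueness.} Choose non-negative functions $\zeta_p\in C_c^\infty(I_p)$ equal to $1$ on $J_p$. By \eqref{56} the frequencies of two blocks $\ell\ne\ell'$ differ by $\gg|\ell|+|\ell'|$. Therefore
\begin{equation*}
\Big|\int\zeta_ph_\ell^p\,\overline{h_{\ell'}^p}\,dt\Big|\ll(|\ell|+|\ell'|)^{-4}b_\ell b_{\ell'} .
\end{equation*}
Together with \eqref{57} this gives
\begin{equation}\label{58}
\sum b_\ell^2\ll\OO(u)+\sum(1+|\ell|)^{-2}b_\ell^2 .
\end{equation}
Suppose that \eqref{54} fails. Take solutions with $\sum b_\ell^2=1$ and $\OO(u)\to0$, and pass to a weak limit. The last term of \eqref{58} is compact. We thus obtain a non-zero series \eqref{55} with $\sum b_\ell^2<\infty$ such that each $h^p$ vanishes on $I_p$ as a distribution. We show that this is impossible.

\medskip
\emph{Step 2: a filter.} Fix $\eps>0$ smaller than the distance from each $J_p$ to the boundary of $I_p$. For a large integer $L$ let $Q=\lceil2\log_2L\rceil$ and
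\begin{equation*}
\psi(\tau)=c_L\prod_{q=0}^{Q-1}\left(\frac{\sin2^{-q}\tau}{2^{-q}\tau}\right)^{2n_q},\qquad n_q=\Big\lfloor\frac{\eps2^q}{2Q}\Big\rfloor ,
\end{equation*}
where $c_L$ is chosen so that $\int\psi=1$. The product has exponential type at most $\eps$, is bounded by $1$, and equals $1$ at the origin. By Bernstein's inequality $c_L\le\eps$. Using the $q$th factor for $2^{q+1}\le|\tau|\le2^{q+2}$, and the last factor for $|\tau|\ge2^{Q+1}$, we get
\begin{equation}\label{59}
0\le\psi(\tau)\ll L^8\tau^{-4}\exp\Big(-c\,\frac{\min(|\tau|,L^2)}{\log L}\Big).
\end{equation}

Let $M$ be the convolution of $\psi$ with the indicator function of $\Lambda=[L^2,(L+1)^2]$. It is the Fourier transform of a function $k$ supported in $[-\eps,\eps]$. Hence $h^p*k$ vanishes near $J_p$, that is,
\begin{equation*}
h_L^p=(h_L^p-h_L^p*k)-\sum_{\ell\ne L}h_\ell^p*k\quad\text{on }J_p .
\end{equation*}

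By \eqref{56} the frequencies of $h_L^p$ are at distance $\gg L$ from the complement of $\Lambda$. Those of the other blocks are at distance $\gg L^2-\ell^2$ from $\Lambda$ if $|\ell|<L$, and at distance $\gg|\ell|$ if $|\ell|\ge L$. The term $h_0^p*k$ involves only $M(0)$ and $M'(0)$. By \eqref{59} the series converges uniformly, and \eqref{57} gives, with a new constant $c>0$,
\begin{equation}\label{510}
b_L\ll L^9\sum_{|\ell|<L}\exp\Big(\frac{-c(L^2-\ell^2)}{\log(2+L)}\Big)b_\ell
+L^9\exp\Big(\frac{-cL}{\log(2+L)}\Big)\sup_{|\ell|\ge L}b_\ell .
\end{equation}
The same bound holds for $b_{-L}$, by using $-\Lambda$.

\medskip
\emph{Step 3: quasi-analyticity.} Introduce the increasing function $w$ and the finite numbers $B_n$ by
\begin{equation*}
w(\ell)=\frac{c\,\ell^2}{2\log(2+\ell)}\quad(\ell\ge0),\qquad B_n=\sup_{\ell\in\ZZ}b_\ell\,e^{w(\min(|\ell|,n))}.
\end{equation*}
For $0\le\ell<L$ we have $w(L)-w(\ell)\le\frac{c(L^2-\ell^2)}{2\log(2+L)}$ and $L^2-\ell^2\ge L$. Hence \eqref{510} implies
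\begin{equation*}
b_{\pm L}\,e^{w(\min(L,n))}\le CL^{10}\exp\Big(\frac{-cL}{2\log(2+L)}\Big)B_n\le\frac{B_n}2
\end{equation*}
for all $L\ge L_0$, where $L_0$ does not depend on $n$. So the supremum $B_n$ is attained for $|\ell|<L_0$, and it is bounded in $n$. This proves that $b_\ell\ll e^{-w(|\ell|)}$.

It follows that the derivative of order $l\ge2$ of $h^p$ is bounded on $\RR$ by $(Cl\log l)^l$. By Denjoy's theorem such a function cannot vanish on an interval unless it vanishes identically. The blocks have disjoint sets of frequencies, so all $h_\ell^p$ vanish. Then all $b_\ell$ vanish by \eqref{57}, a contradiction.
\end{proof}

\begin{remarks}\label{r52}\mbox{}
\begin{enumerate}[\upshape (i)]
\item Suppose that the normals are algebraic and that each sensor covers more than half of its circle. By Proposition \ref{p36}, the inequalities with $s=0$ hold if and only if the half-turns $\rho_j$ generate a dense subgroup of $G$. The three normals of Example \ref{e37} have this property.
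\item If the weights are replaced by the indicator functions of the intervals $I_p$, then parts (ii) and (iii) remain true. Part (i) then gives (D) for any open arcs containing the closures of the given ones.
\item The direct inequality corresponding to \eqref{53} with $s=0$ is always false: a normalized beam along $C_1$ satisfies $\OO(u)\gg\ell^{1/2}$. By \eqref{21} and Ingham's theorem, the sharp direct inequality is $\OO(u)\ll\norm{u_0}_{1/4}^2$.
\end{enumerate}
\end{remarks}

\section{One moving point}\label{s6}

A single sensor can run through the arcs one after the other, and this strategy turns out to be optimal.

\begin{theorem}\label{t61}\mbox{}
\begin{enumerate}[\upshape (i)]
\item For every $T>2\pi$ there is a $C^\infty$ path $\gamma:[0,T]\to S$ with $|\gamma'|\le1$ such that the solutions of \eqref{51} and \eqref{52} satisfy, respectively,
\begin{equation}\label{61}
\norm{u_0}_0^2\ll\int_0^T|u(t,\gamma(t))|^2\,dt,\qquad
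\norm{u_0}_0^2+\norm{u_1}_{-2}^2\ll\int_0^T|u(t,\gamma(t))|^2\,dt .
\end{equation}
\item If $T<2\pi$, then both inequalities fail for every path $\gamma:[0,T]\to S$ of class $H^1$, whatever its speed.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use Example \ref{e37}. Take the arc of $C_3$ of length $2\eps$ centred at $y$. Follow it by the quarter of $C_1$ from $y$ to $\e$, a half of $C_2$ from $\e$ to $-\e$, and the quarter of $C_1$ from $-\e$ to $y$, each prolonged by $\eps$ at both ends. These four arcs have total length $2\pi+8\eps$, and they satisfy (D) by Proposition \ref{p36} (iii).

We run through them with speed $1-\eps$. Each arc ends within $2\eps$ of the beginning of the next one, so they can be joined smoothly, with speed at most one, in time $O(\eps)$. For small $\eps$ the total time is less than $T$, and we prolong the last motion up to $T$. Now Theorem \ref{t51} (ii) applies.

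\medskip
(ii) We count dimensions, in the spirit of Landau \cite{Landau}. It suffices to treat \eqref{51}. Let $\mathcal A$ map $u_0\in\HH_0\oplus\dots\oplus\HH_L$ to $u(\cdot,\gamma(\cdot))\in L^2(0,T)$. Let $\mathcal P$ be the orthogonal projection of $L^2(0,T)$ onto the span of the functions $e^{i\tau t}$ with
\begin{equation*}
\tau\in\frac{2\pi}T\ZZ\cap\big[-\eps L^2,(1+2\eps)L^2\big].
\end{equation*}
Its rank is $(1+3\eps)TL^2/2\pi+O(1)$, while the domain of $\mathcal A$ has dimension $(L+1)^2$. For a small fixed $\eps$, the kernel of $\mathcal P\mathcal A$ thus has dimension $\gg L^2$ as $L\to\infty$.

Let $\ell\le L$ and $v=Y_\ell^q\circ\gamma$. For large $L$ the omitted frequencies satisfy $|\tau-\lambda_\ell|\ge\eps L^2$. One integration by parts and Parseval's identity give
\begin{equation*}
\norm{(1-\mathcal P)\mathcal AY_\ell^q}^2\ll L^{-2}\big(|v(0)|^2+|v(T)|^2\big)+L^{-4}\norm{v'}_{L^2(0,T)}^2 .
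\end{equation*}
We sum over $\ell$ and $q$, using
\begin{equation*}
\sum_q|Y_\ell^q|^2=\frac{2\ell+1}{4\pi},\qquad\sum_q|\nabla Y_\ell^q|^2=\frac{\ell(\ell+1)(2\ell+1)}{4\pi}.
\end{equation*}
It follows that the Hilbert--Schmidt norm of $(1-\mathcal P)\mathcal A$ is bounded in $L$. But the inverse inequality, applied to an orthonormal basis of $\ker\mathcal P\mathcal A$, would make this norm $\gg L$.
\end{proof}

\begin{remark}
Part (i) yields exact controllability by the usual duality argument. For all $z_0,z_T\in L^2(S)$ there is a scalar control $v\in L^2(0,T)$ such that the solution of
\begin{equation*}
z_t+i\Delta z=v(t)\delta_{\gamma(t)},\qquad z(0)=z_0,
\end{equation*}
taken in $C([0,T];H^{-2}(S))$, satisfies $z(T)=z_T$. Indeed, by \eqref{61} the map
\begin{equation*}
u(\cdot,\gamma(\cdot))\mapsto\langle z_T,u(T)\rangle-\langle z_0,u_0\rangle
\end{equation*}
is bounded for the norm of $L^2(0,T)$, and any $v$ representing it is such a control. In the same way the plate can be steered between any two states of $H^2(S)\times L^2(S)$.
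\end{remark}

Our last result concerns a plate with an edge.

\begin{proposition}\label{p63}
Consider on a hemisphere $\Omega$ the equation \eqref{51} with $u=0$ on the boundary, or \eqref{52} with $u=\Delta u=0$ on the boundary. Take finite sums of Dirichlet eigenfunctions as initial data, with the norms of their odd extensions to $S$.
\begin{enumerate}[\upshape (i)]
\item If $T>\pi$, then \eqref{61} holds for some Lipschitz path in $\overline\Omega$ with $|\gamma'|\le1$.
\item If $T<\pi$, then both inequalities fail for every path of class $H^1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\Omega$ be bounded by the circle $C_2$ of Example \ref{e37}. The odd extensions solve the equations on $S$ and vanish on $C_2$. We may therefore add a sensor running around $C_2$ without changing $\OO(u)$. It remains to travel along $C_1$ from $-\e$ to $y$, along the short arc of $C_3$, and along $C_1$ from $y$ to $\e$, with the same prolongations as before. This takes the time $\pi+O(\eps)$. Folding the path into $\overline\Omega$ by $R_2$ does not change $|u(t,\gamma(t))|$.

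\medskip
(ii) We repeat the proof of Theorem \ref{t61} (ii) on the space of odd harmonics of degree at most $L$, whose dimension is $L(L+1)/2$.
\end{proof}

\section{Open problems}\label{s7}

The following questions are not settled by our arguments.
\begin{enumerate}[\upshape (i)]
\item Does Theorem \ref{t51} (ii) hold for transcendental normals? This is closely related to the conjecture that every dense subgroup of $SO(3)$ has a spectral gap; see \cite{BdS}.
\item Is the analogue of (D) the right condition for curved tracks? The reflections then no longer act as isometries on the space of great circles.
\item What is the criterion for speeds larger than one, when the intervals \eqref{56} overlap?
\item Is there a path of class $H^1$ satisfying \eqref{61} on the sphere for $T=2\pi$?
\item Is there a geometric description of the observing trajectories on a Zoll surface, or for a flat circular plate?
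\end{enumerate}

\end{document}
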